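# Limits of Feedback in the Choice of Random Perturbations for Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sadegh and Spall showed that a symmetric Bernoulli distribution is the best fixed perturbation law for simultaneous perturbation stochastic approximation (SPSA), both for the asymptotic mean square error and for the probability of a small error. This paper studies how far these optima can be improved when the law at each iteration may depend on the past and on the horizon. The perturbation components remain conditionally i.i.d. and symmetric, with uniformly bounded size and inverse moments. The loss is smooth and strongly convex, its asymptotic bias is nonzero, and the gains balance bias and variance. Under feedback the two criteria separate. No rule reduces the asymptotic mean square error below one fifth of that of the best deterministic Bernoulli schedule, in any dimension. The largest gain over the Sadegh–Spall optimum is of order $\kappa^{2/3}$, where $\kappa$ is the condition number of the linearized error dynamics. In contrast, if the Hessian and the bias vector form a controllable pair, feedback on the Bernoulli magnitude places the normalized error in any prescribed neighborhood of zero with limiting probability arbitrarily close to one. A necessary and sufficient spectral condition for this concentration is given. For an isotropic Hessian it holds exactly in dimensions one, two, and three.

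**Index Terms—** Controllability, feedback design, lower bounds, optimal probability distribution, SPSA, stochastic approximation.

## I. INTRODUCTION

Suppose that a loss $L(\theta)$, $\theta\in\mathbb R^p$, must be minimized from noisy measurements of its values. The SPSA algorithm [1] approximates the gradient from two measurements taken along a random perturbation vector. The law of this vector is chosen by the user, and it determines both the bias and the variance of the estimate.

Sadegh and Spall [2] posed this choice as the selection of a sequence of laws with i.i.d. symmetric components. Their laws are fixed in advance and have convergent moments, so the problem reduces to the selection of a single law. They found a symmetric Bernoulli law to be optimal for two criteria: the asymptotic mean square error (MSE), and the probability that the normalized error lies in a given region.

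This paper removes the restriction that the laws be fixed in advance. We keep the recursion, the gains, and the use of the last iterate as the estimate. The law at each iteration may depend on the past and on the total number $n$ of iterations. Under the assumptions of Section II, and in the limit $n\to\infty$, we prove the following.

1. For the MSE, even a rule that knows the loss gains at most a factor of five over a deterministic Bernoulli schedule. The largest gain over the optimum of [2], for a given condition number, is determined within the same factor (Proposition 1).
2. For the probability criterion, the best value for an arbitrarily small tolerance is one, strictly between zero and one, or zero, according to an explicit comparison of three eigenvalues (Proposition 2). It is one for a generic Hessian and bias vector. Without feedback it is always zero.
3. When the Hessian and bias vector are known only to lie in a compact set of controllable pairs, a single rule based on the measurements brings the probability arbitrarily close to one (Proposition 3).

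Earlier work has adapted the perturbation in several ways. Cao [3] compares Bernoulli and non-Bernoulli laws over one iteration. Broadie, Cicek, and Zeevi [4] adjust the Kiefer–Wolfowitz tuning sequences online, and Lauand and Meyn [5] stabilize one-measurement SPSA by a state-dependent magnitude. For gradient estimation, [6] and [7] study predetermined sequences of magnitudes. The closest work is that of Li, Lam, and Peng [8], who use a negligible pilot sample to match the MSE of the best constant magnitude. We know of no previous bound that holds for each individual loss over all feedback rules, and of no treatment of the probability criterion under feedback.

The lower bounds in [9]–[12] concern worst-case rates over classes of losses or oracles. Faster rates are available for smoother losses if the gradient approximation is changed [9], [13]. Our subject is what the perturbation law alone can accomplish.

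Our construction borrows an idea from controlled martingales: diffuse quickly until a target is hit, and then diffuse slowly [14]–[17]. In SPSA, slow diffusion requires large perturbations, which produce a large drift of fixed sign. The target must therefore be a set from which that drift leads to the optimum, as in controllability with positive inputs [18].

Section II formulates the problem and derives its asymptotic form. Section III treats the two criteria. Section IV gives examples, and Section V concludes.

## II. PROBLEM FORMULATION

Let $\theta^*$ minimize $L$, and write $\Delta^{-1}$ for the vector of reciprocals of the components of $\Delta$. From a deterministic $\hat\theta_1$, SPSA computes

$$
\hat\theta_{k+1}=\hat\theta_k-a_k\frac{y_k^{(+)}-y_k^{(-)}}{2c_k}\Delta_k^{-1},
\qquad
y_k^{(\pm)}=L(\hat\theta_k\pm c_k\Delta_k)+\zeta_k^{(\pm)} .
$$

Let $\mathcal F_k$ be the history before $\Delta_k$ is drawn. A *design* specifies, for each horizon $n$ and each $k<n$, the conditional law of $\Delta_k$ given $\mathcal F_k$. It may depend on $L$ unless stated otherwise. It is a *Bernoulli design* if each conditional law is symmetric Bernoulli, so that only the magnitude is selected.

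We assume the following for some $\delta>0$.

**A1)** $a_k=a/k^\alpha$ and $c_k=1/k^{\alpha/6}$, with $a>0$ and $3/5<\alpha\le1$. Put $\iota=1/3$ if $\alpha=1$, and $\iota=0$ otherwise.

**A2)** Given $(\mathcal F_k,\Delta_k)$, the noises $\zeta_k^{(\pm)}$ have mean zero and uniformly bounded moments of order $2+\delta$. Their difference has conditional variance $\sigma^2>0$.

**A3)** Given $\mathcal F_k$, the components $\Delta_{ki}$ are i.i.d. and symmetric. Both $|\Delta_{ki}|$ and $E(|\Delta_{ki}|^{-2-\delta}\mid\mathcal F_k)$ are bounded by a constant. This constant may depend on the design, but not on $k$ or $n$.

**A4)** $L\in C^3(\mathbb R^p)$, its second and third derivatives are bounded by a constant $\Lambda$, and $\nabla^2L\succeq mI$, where $m_0=am-\iota>0$.

The gains in A1) are those of [2] for which bias and variance have the same order. Assumptions A2) and A4) strengthen those of [2], which permits approximation in mean square.

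Define

$$
Z_k=k^{\alpha/3}(\hat\theta_k-\theta^*),\qquad H=\nabla^2L(\theta^*),\qquad A=aH-\iota I,\qquad s=a\sigma/2,
$$

and, with subscripts on $L$ denoting partial derivatives,

$$
b_i=\frac a6\Big(L_{iii}(\theta^*)+3\sum_{j\ne i}L_{ijj}(\theta^*)\Big).
$$

For a fixed law with $E\Delta_{ki}^2=\xi^2$ and $E\Delta_{ki}^{-2}=\rho^2$, the limit of $Z_n$ is $N(\xi^2d,\rho^2D)$, where $d=-A^{-1}b$ and $D=s^2A^{-1}/2$ [1]. As in [2], **we assume $b\neq0$ throughout.** With $K_1=\operatorname{trace}D$ and $K_2=\|d\|^2$, the optimal MSE in [2] is

$$
R_0=3\cdot2^{-2/3}\big(K_1\sqrt{K_2}\big)^{2/3}. \tag{1}
$$

The feedback versions of the two criteria are

$$
R=\inf_{\rm designs}\liminf_{n\to\infty}E\|Z_n\|^2,
\qquad
J(\varepsilon)=\sup_{\rm designs}\limsup_{n\to\infty}\Pr(\|Z_n\|\le\varepsilon).
$$

Under feedback $Z_n$ need not be asymptotically normal, so we replace the normal limit by two lemmas. Put

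$$
h_k=k^{-\alpha},\qquad t_k=\sum_{j=k}^{n-1}h_j,\qquad
u_k=E(\Delta_{k1}^2\mid\mathcal F_k),\qquad w_k=E(\Delta_{k1}^{-2}\mid\mathcal F_k).
$$

Thus $t_k$ is the time remaining on the scale of the gains, and $u_kw_k\ge1$ by the Schwarz inequality. The vectors

$$
e_k=-\tfrac a2\big(\zeta_k^{(+)}-\zeta_k^{(-)}\big)\Delta_k^{-1}
$$

are martingale differences with conditional covariance $s^2w_kI$ and bounded moments of order $2+\delta$. The letter $C$ denotes constants independent of $k$ and $n$.

**Lemma 1:** Let $Y_1=0$ and $Y_{k+1}=e^{-h_kA}(Y_k-h_ku_kb+\sqrt{h_k}\,e_k)$, so that

$$
Y_n=\sum_{k<n}e^{-At_k}\big(\sqrt{h_k}\,e_k-h_ku_kb\big). \tag{2}
$$

For each design, $E\|Y_k\|^{2+\delta}\le C$, and $E\|Z_k-Y_k\|^2\to0$ as $k\to\infty$, uniformly in $n\ge k$.

*Proof:* Since $A\succeq m_0I$ and $\sum_k h_ke^{-m_0t_k}\le1/m_0$, the moment bound follows from the Burkholder and Minkowski inequalities.

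Take $\theta^*=0$, and let $H_k=\int_0^1\nabla^2L(r\hat\theta_k)\,dr$. Let $\omega_k$ be the supremum of $\|L'''(x)-L'''(0)\|$ over $\|x\|\le\|\hat\theta_k\|+Cc_k$. Taylor's formula gives

$$
k^{\alpha/3}(\hat\theta_{k+1}-\hat\theta_k)=-h_kf_k+\sqrt{h_k}\,e_k, \tag{3}
$$

$$
f_k=a\Delta_k^{-1}\Big\{\Delta_k^\top H_kZ_k+\tfrac16L'''(0)[\Delta_k,\Delta_k,\Delta_k]+O(\omega_k\|\Delta_k\|^3)\Big\}.
$$

By A3),

$$
E(f_k\mid\mathcal F_k)=aH_kZ_k+u_kb+O(\omega_k),
\qquad
E(\|f_k\|^2\mid\mathcal F_k)\le C(1+\|Z_k\|^2).
$$

Also $Z_{k+1}=(1+\iota h_k+o(h_k))(Z_k-h_kf_k+\sqrt{h_k}\,e_k)$. Since $H_k\succeq mI$, for large $k$ we obtain

$$
E\|Z_{k+1}\|^2\le(1-m_0h_k)E\|Z_k\|^2+Ch_k .
$$

Hence $E\|Z_k\|^2\le C$, and the bounded variables $\omega_k$ and $H_k-H$ tend to zero in probability. By Hölder's inequality, $(H_k-H)Y_k\to0$ in $L^2$.

Subtracting the two recursions now gives, with a remainder measured in $L^2$,

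$$
Z_{k+1}-Y_{k+1}=\big(I-h_k(aH_k-\iota I)\big)(Z_k-Y_k)-h_k\big(f_k-E(f_k\mid\mathcal F_k)\big)+o(h_k).
$$

The first two terms are orthogonal in $L^2$. Therefore

$$
E\|Z_{k+1}-Y_{k+1}\|^2\le(1-m_0h_k)E\|Z_k-Y_k\|^2+o(h_k).
$$

All estimates are uniform in $n$, and $\sum h_k=\infty$ completes the proof. □

**Lemma 2:** For each design, every sequence of horizons tending to infinity has a subsequence along which $Z_n$ converges in distribution to the terminal value $X_0$ of a process

$$
X_t=M_t-\int_{-\infty}^te^{Ar}b\,u_r\,dr,
\qquad
\langle M\rangle_t=s^2\int_{-\infty}^te^{2Ar}w_r\,dr,\qquad t\le0. \tag{4}
$$

Here $M$ is a continuous martingale with $M_{-\infty}=0$. The processes $u,w$ are positive, bounded, and progressively measurable, and $u_tw_t\ge1$.

*Proof:* Set $(u^n_t,w^n_t)=(u_k,w_k)$ on $[-t_k,-t_{k+1})$, and set it to $(1,1)$ before $-t_1$. Let $M^n$ jump by $e^{-At_k}\sqrt{h_k}\,e_k$ at time $-t_{k+1}$. Up to uniformly vanishing errors, the drift in (2) and the predictable bracket of $M^n$ are the integrals in (4), formed with $u^n,w^n$.

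Identify $[-\infty,0]$ with $[0,1]$ through $t\mapsto e^t$. The brackets are asymptotically equicontinuous. The sum of the $(2+\delta)$th moments of the jumps is at most $C\sum_k h_k^{1+\delta/2}e^{-m_0t_k}\to0$. Thus $M^n$ is tight, with continuous limits [19, VI.3.26 and VI.4.13].

In the new time variable, the primitives of $(u^n,w^n)$ have difference quotients in the compact convex set $\{(u,w)\in(0,C]^2:uw\ge1\}$. They are therefore tight, and the derivatives of their limits lie in the same set.

Take a joint limit, with the filtration that it generates. The integrals in (4) converge by integration by parts and the exponential tail bound. The martingales $M^n$ and $M^n(M^n)^\top-\langle M^n\rangle$ are uniformly integrable by the moment bound, so their limits are martingales. Lemma 1 transfers the convergence from $Y_n$ to $Z_n$. □

## III. FEEDBACK CHOICE OF RANDOM PERTURBATIONS

Section III-A bounds the improvement in MSE, and Section III-B treats the probability criterion. Assumptions A1)–A4) and $b\ne0$ remain in force. The impossibility bounds do not depend on the constant in A3).

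### A. MSE

Let $\bar u$ be a continuous function on $[0,\infty)$, bounded above and away from zero. By Lemma 1, the deterministic schedule $\Delta_{ki}=\pm\sqrt{\bar u(t_k)}$ has limiting MSE

$$
\Big\|\int_0^\infty e^{-At}b\,\bar u(t)\,dt\Big\|^2+s^2\int_0^\infty\frac{\operatorname{trace}e^{-2At}}{\bar u(t)}\,dt. \tag{5}
$$

Let $R_1$ be the infimum of (5). By approximation, it is unchanged if $\bar u$ is only measurable. Let $\kappa$ be the condition number of $A$, and put

$$
\Phi(\kappa)=\left(\frac{8\kappa}{(2\kappa+1)^2}\right)^{2/3}.
$$

**Proposition 1:**

a) For every loss and every dimension, $R_1/5\le R\le R_1$.

b) One has $R_1\ge\Phi(\kappa)R_0$, and no larger function of $\kappa$ is valid in all dimensions. Consequently, the supremum of $R_0/R$ over losses and dimensions with a given $\kappa$ lies between $1/\Phi(\kappa)$ and $5/\Phi(\kappa)$.

c) If $H$ is a multiple of the identity, then

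$$
(1-1/p)^{2/3}(8/9)^{2/3}\le R/R_0\le(8/9)^{2/3}.
$$

*Proof:* a) The upper bound follows from (5). For the lower bound, Lemma 2 and Fatou's lemma reduce the problem to bounding $E\|X_0\|^2$.

Put $\bar u(t)=Eu_{-t}$. The first term of (5) then equals $\|EX_0\|^2$. Use an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$ and signs chosen so that $b_i\ge0$. Set

$$
\psi_i(t)=s^2e^{-2\lambda_it},\qquad V_i=\int_0^\infty\frac{\psi_i}{\bar u}\,dt,\qquad Q_i=\langle M_i\rangle_0 .
$$

Since $w\ge1/u$, the Schwarz inequality gives

$$
V_i^2\le Q_i\int_0^\infty\frac{\psi_i(t)\,u_{-t}}{\bar u(t)^2}\,dt .
$$

The last integral has expectation $V_i$. Hence

$$
E(1/Q_i)\le1/V_i. \tag{6}
$$

By the Dambis–Dubins–Schwarz theorem [20, ch. V], $M_{0,i}=B_{Q_i}$ for a Brownian motion $B$ for which $Q_i$ is a bounded stopping time. Let $F$ be the distribution function of $Q_i$. The drift in (4) has a fixed sign, so $X_{0,i}\le M_{0,i}$. Itô's formula for the squared negative part yields

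$$
\begin{aligned}
EX_{0,i}^2&\ge E\min(B_{Q_i},0)^2=\int_0^\infty\Pr(B_r<0,\ Q_i>r)\,dr\\
&\ge\int_0^\infty\big(\tfrac12-F(r)\big)_+dr=\int_0^{1/2}F^{-1}(x)\,dx
\ge\frac1{4E(1/Q_i)}\ge\frac{V_i}4 .
\end{aligned}
$$

The next-to-last step is again the Schwarz inequality. Thus $4E\|X_0\|^2\ge\sum_iV_i$. Adding $E\|X_0\|^2\ge\|EX_0\|^2$ shows that $5E\|X_0\|^2$ is at least (5).

b) Let $\varphi(t)=b^\top A^{-1}e^{-At}b/\|A^{-1}b\|$ and $\psi=\sum_i\psi_i$. Then $\int\varphi=\sqrt{K_2}$ and $\int\psi=K_1$. Project the first term of (5) on the direction of $A^{-1}b$. By the arithmetic–geometric mean and Schwarz inequalities, (5) is at least

$$
\Big(\int\varphi\bar u\Big)^2+\int\frac\psi{\bar u}
\ \ge\ 3\cdot2^{-2/3}\Big(\int\sqrt{\varphi\psi}\Big)^{4/3}. \tag{7}
$$

After normalization, $\varphi$ and $\psi$ are mixtures of exponential densities with rates $\lambda_i$ and $2\lambda_j$, respectively. The functional $\int\sqrt{\varphi\psi}$ is concave in each argument. Therefore

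$$
\frac{(\int\sqrt{\varphi\psi})^2}{K_1\sqrt{K_2}}
\ge\min_{i,j}\frac{8\lambda_i\lambda_j}{(\lambda_i+2\lambda_j)^2}
=\frac{8\kappa}{(2\kappa+1)^2}. \tag{8}
$$

Together with (1), this proves $R_1\ge\Phi(\kappa)R_0$.

If $b$ is an eigenvector of $A$, the projection loses nothing, and $R_1$ equals the right side of (7). To see this, take $\bar u$ to be a suitable multiple of $\sqrt{\psi/\varphi}$, truncate it above and below, and use dominated convergence.

Now let $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$, with $b$ along the first axis; Section IV gives such a loss. As $p\to\infty$, $\psi/K_1$ tends in $L^1$ to $2\kappa e^{-2\kappa t}$, and (8) becomes an equality in the limit. This proves sharpness. The assertion about $R_0/R$ then follows from a).

c) The upper bound is the equality case just described, with $\kappa=1$. Take $b$ along the first axis. For $i\ge2$, Jensen's inequality and (6) give $EX_{0,i}^2=EQ_i\ge V_i$. Hence

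$$
E\|X_0\|^2\ge\|EX_0\|^2+(1-1/p)\sum_iV_i .
$$

Apply (7) with $\psi$ replaced by $(1-1/p)\psi$. □

*Remark 1:* In particular, no allowable feedback rule improves the MSE rate $n^{-2\alpha/3}$, even for a single known loss. For isotropic Hessians, the largest possible reduction of the MSE in [2] tends to about $7.6\%$ as $p\to\infty$.

### B. Probability Criterion

Let

$$
\mathcal K=\operatorname{span}\{b,Hb,\dots,H^{p-1}b\},
$$

and let $\Pi$ be the orthogonal projection onto $\mathcal K$. The pair $(H,b)$ is *controllable* if $\mathcal K=\mathbb R^p$. Controllable pairs form an open set of full measure.

Both $\mathcal K$ and $\mathcal K^\perp$ are invariant under $A$. Let $\lambda$ be the largest eigenvalue of $A$ on $\mathcal K$. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues on $\mathcal K^\perp$, with orthonormal eigenvectors $v_1,v_2,\dots$. Set $\mu_j=\infty$ for $j>\dim\mathcal K^\perp$.

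The Gramian $\Gamma=\int_0^1e^{Ar}bb^\top e^{Ar}dr$ is invertible on $\mathcal K$. For $x\in\mathcal K$, the input $U_x(r)=b^\top e^{Ar}\Gamma^{-1}x$ satisfies

$$
\int_0^1e^{Ar}b\,U_x(r)\,dr=x. \tag{9}
$$

The convex cone $\mathcal C=\{x\in\mathcal K:U_x>0\text{ on }[0,1]\}$ is open in $\mathcal K$ and contains $\Gamma b$. Let $q>0$ be its standard Gaussian measure in $\mathcal K$. If $\dim\mathcal K=1$, then $q=1/2$.

**Proposition 2:** Put $J_0=\lim_{\varepsilon\downarrow0}J(\varepsilon)$. Exactly one of the following cases occurs.

a) If $\mu_3=\infty$, or if $\lambda\le\mu_2$ and $\lambda<\mu_3$, then $J(\varepsilon)=1$ for every $\varepsilon>0$.

b) If $\mu_2<\lambda<\mu_3<\infty$, then

$$
0<q\,\frac{\mu_3-\lambda}{\mu_3-\mu_2}\le J_0\le\frac{\mu_3-\lambda}{\mu_3-\mu_2}<1 .
$$

c) If $\mu_3\le\lambda$, then $J(\varepsilon)\le4\sqrt\varepsilon$ for all sufficiently small $\varepsilon$, so $J_0=0$.

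The lower bounds are approached, with $\liminf_n$ in place of $\limsup_n$, by Bernoulli designs. These designs use $H$, $b$, and the constants in the assumptions, but not $\theta^*$.

*Proof:* We first prove the upper bounds. We then construct a design whose performance is governed by a Brownian hitting probability, and finally estimate that probability.

***1) Upper bounds.*** In cases b) and c), $\lambda\ge\mu_2$. By Lemma 2 and the portmanteau theorem, it suffices to bound the probability of $\mathcal E=\{\|X_0\|\le\varepsilon\}$.

Let $v_0$ be a unit eigenvector in $\mathcal K$ for $\lambda$, with $\beta=v_0^\top b>0$. Put $\eta=\sqrt\varepsilon$, and take $\varepsilon<1$ so small that $4\beta s^2/(9\lambda^2\eta)\ge2$. Define

$$
Q_t=\langle v_0^\top M\rangle_t,\qquad \tau=\inf\{t\le0:Q_t=\eta\},\qquad \inf\emptyset=\infty .
$$

*Little noise forces a large drift.* On $\{\tau=\infty\}$, the Schwarz inequality gives

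$$
\beta\int_{-\infty}^0e^{\lambda t}u_t\,dt\ \ge\ \frac{\beta s^2}{Q_0}\Big(\int_{-\infty}^0e^{3\lambda t/2}dt\Big)^2\ \ge\ 2 .
$$

On this event, $\mathcal E$ requires $v_0^\top M_0\ge1$. Since $E(v_0^\top M_{\tau\wedge0})^2\le\eta$,

$$
\Pr(\mathcal E,\ \tau=\infty)\le\eta. \tag{10}
$$

*The noise also displaces the uncontrollable coordinates.* For $j\in\{2,3\}$ and $\nu\ge\mu_j$, define

$$
P_t^{\nu,j}=\big(e^{(\nu-\mu_i)t}\,v_i^\top M_t\big)_{i\le j}.
$$

The drift in (4) lies in $\mathcal K$, so $\mathcal E$ implies $\|P_0^{\nu,j}\|\le\varepsilon$. The martingale part of $P^{\nu,j}$ has bracket $s^2e^{2\nu t}w_t\,dt\,I$, which is isotropic. Its drift $\operatorname{diag}(\nu-\mu_i)P^{\nu,j}$ has nonnegative inner product with $P^{\nu,j}$.

By Itô's formula, $1/\|P^{\nu,3}\|$ and $-\log\|P^{\nu,2}\|$ are therefore local supermartingales away from the origin. Optional stopping shows that, for any stopping time $\tau'$,

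$$
\Pr\big(\mathcal E,\ \tau'\le0,\ \|P_{\tau'}^{\nu,3}\|\ge\eta\big)\le\varepsilon/\eta=\eta. \tag{11}
$$

On $\mathbb R^2\times[0,\eta]$, the function

$$
\Psi(x,z)=\frac1{\eta+\eta^2-z}\exp\Big(-\frac{\|x\|^2}{2(\eta+\eta^2-z)}\Big)
$$

solves the backward heat equation and decreases in $\|x\|$. Thus $\Psi(P_t^{\lambda,2},Q_t)$, stopped at $\tau$, is a bounded supermartingale. Its initial value is at most $1/\eta$. At time $\tau$ it is at least $e^{-1/2}\eta^{-2}$ if $\|P_\tau^{\lambda,2}\|\le\eta$. Hence

$$
\Pr\big(\tau\le0,\ \|P_\tau^{\lambda,2}\|\le\eta\big)\le2\eta. \tag{12}
$$

In case c), $\|P^{\lambda,3}\|\ge\|P^{\lambda,2}\|$. Combining (10), (12), and (11) with $\nu=\lambda$ gives $\Pr(\mathcal E)\le4\eta$.

In case b), condition on the history at $\tau=-T\le0$, and suppose that $\|P_\tau^{\lambda,2}\|>\eta$. Then

$$
\|P_\tau^{\mu_2,2}\|>\eta e^{(\lambda-\mu_2)T}.
$$

Put $\ell=\eta e^{(\mu_3-\mu_2)T}$. By the logarithmic supermartingale, the conditional probability that $\|P^{\mu_2,2}\|$ falls to $\varepsilon$ before being at least $\ell$ is at most

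$$
\frac{(\mu_3-\lambda)T}{(\mu_3-\mu_2)T+\log(\eta/\varepsilon)}\le\frac{\mu_3-\lambda}{\mu_3-\mu_2}.
$$

If instead $\|P_t^{\mu_2,2}\|\ge\ell$ at some $t\ge-T$, then $\|P_t^{\mu_3,3}\|\ge e^{(\mu_3-\mu_2)t}\ell\ge\eta$, and (11) applies with $\nu=\mu_3$. Altogether,

$$
\Pr(\mathcal E)\le\frac{\mu_3-\lambda}{\mu_3-\mu_2}+4\eta .
$$

***2) The design.*** Fix $\varepsilon>0$, and put $\varepsilon'=\varepsilon/(2\sqrt p)$. The design has parameters $u_*,T,N\ge1$ and $0<\varrho<1$. Define $y_T=u_*\int_0^Te^{Ar}b\,dr$ and the open target

$$
G_T=\big\{x:\ \Pi x\in y_T+\mathcal C,\quad |v_j^\top x|<\varepsilon'e^{\mu_jT}\text{ for all }j\le\dim\mathcal K^\perp\big\}.
$$

Use $\Delta_{ki}=\pm1$ except during the following two stages.

- *Search.* From the first $k$ with $t_k\le T+N\varrho^2$, use $\Delta_{ki}=\pm\varrho$. Keep the running sum $S$ of the observable increments $k^{\alpha/3}(\hat\theta_{k+1}-\hat\theta_k)$. Stop with success as soon as $S\in G_T$ and $\|S\|<N+1$. Otherwise stop with failure when $t_k\le T$.
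- *Steering.* For $t_k\le T$, use $\Delta_{ki}=\pm\sqrt{u_k}$. After failure, take $u_k=u_*$. After success, take
$$
u_k=u_*+U_{\Pi S-y_T}(T-t_k)\,\mathbf 1\{T-t_k\le1\}\ \ge\ u_* .
$$

This design satisfies A3). In the estimates below, $o(1)$ refers to $n\to\infty$. The constant $C$ depends only on $a,\alpha,\sigma,m,\Lambda,p$, and not on the four design parameters.

Let $W$ be the running sum of $\sqrt{h_k}\,e_k$ during the search. In that stage $\|f_k\|\le C(1+\|Z_k\|)$. Formula (2) and Lemma 1 give $E\|Z_k\|^2\le CN+o(1)$ throughout the search window. By (3),

$$
E\max\|S-W\|\le C\varrho^2N^{3/2}+o(1). \tag{13}
$$

If the search stops early, continue $W$ to the end of the window with independent Gaussian increments of covariance $s^2h_k\varrho^{-2}I$. Index $W$ by $\sum h_k/\varrho^2$. By the martingale functional central limit theorem [21, Th. 7.1.4], it converges to $sB$ on $[0,N]$, where $B$ is standard Brownian motion in $\mathbb R^p$.

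Let $G_{T,N}$ be the open set of points $x$ such that $\|x\|<N$ and the closed ball of radius $1/N$ about $x$ lies in $G_T$. Let $\pi_{T,N}$ be the probability that $sB$ hits $G_{T,N}$ before time $N$. As $N\to\infty$, it increases to

$$
\pi_T=\Pr(B\text{ ever hits }G_T).
$$

The portmanteau theorem, (13), and Markov's inequality show that the search succeeds with probability at least $\pi_{T,N}-C\varrho^2N^{5/2}-o(1)$.

Now divide the terms of (2) into four groups.

1. The drift terms with $t_k>T$, together with the noise terms outside the two stages, have $L^2$ norm at most $Ce^{-m_0T}+o(1)$.
2. The search noise differs from $e^{-AT}S$ by at most $C\varrho^2N^{3/2}+o(1)$ in $L^1$. This uses (13) and $\|e^{-At_k}-e^{-AT}\|\le CN\varrho^2$.
3. The steering noise has $L^2$ norm at most $C/\sqrt{u_*}$.
4. After success, the steering drift is a Riemann sum. By (9), it equals $-e^{-AT}\Pi S+o(1)$, uniformly over the possible values of $S$.

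On success, therefore, $Y_n$ equals $e^{-AT}(I-\Pi)S$ plus the listed errors. This vector has norm at most $\varepsilon/2$ by the definition of $G_T$. Lemma 1 and Markov's inequality give

$$
\liminf_n\Pr(\|Z_n\|\le\varepsilon)\ge\pi_{T,N}-C\varrho^2N^{5/2}-\frac C\varepsilon\Big(e^{-m_0T}+u_*^{-1/2}+\varrho^2N^{3/2}\Big). \tag{14}
$$

Let $\varrho\to0$, $N\to\infty$, $T\to\infty$, and $u_*\to\infty$, in this order. It remains to bound $\liminf_T\pi_T$ for each fixed $u_*$.

***3) The hitting probability.*** Write $B_j=v_j^\top B$. Conditions on coordinates that do not exist are omitted. We use three standard facts [22]:

- planar Brownian motion visits each line segment at arbitrarily large times;
- the exit probabilities of a planar annulus are affine in the logarithm of the starting radius;
- the Brownian tail $\sigma$-field is trivial.

For any $y\in\mathcal K$ and $l>0$, we claim that almost surely there is a time at which

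$$
\Pi B\in y+\mathcal C,\qquad B_1=0,\qquad |B_2|\le l. \tag{15}
$$

Let $\tau_t$ be the first time after $t$ at which the last two conditions hold. It is finite and independent of $\Pi B$. Hence $\Pi B(\tau_t)/\sqrt{\tau_t}$ is standard normal and independent of $\tau_t$. The probability that (15) holds at $\tau_t$ thus tends to $q$ as $t\to\infty$. So the tail event that (15) holds at arbitrarily large times has probability at least $q>0$, and therefore has probability one.

If $\mu_3=\infty$, the claim gives $\pi_T=1$ for every $T$.

Suppose next that $\lambda\le\mu_2$ and $\lambda<\mu_3$. Since $\|e^{-\lambda T}y_T\|\le u_*\|b\|/\lambda$, we can choose $y$ far enough inside $\mathcal C$ that $y+\mathcal C\subset e^{-\lambda T}y_T+\mathcal C$ for all $T$. Every point satisfying (15), with $l=\varepsilon'/2$, then lies in $e^{-\lambda T}G_T$ for all large $T$. Indeed, the bounds $\varepsilon'e^{(\mu_j-\lambda)T}$ tend to infinity for $j\ge3$. Brownian scaling gives $\pi_T\to1$, which proves a).

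In case b), choose $\lambda<\nu_0<\nu_1<\mu_3$. Let $\tau^*$ be the first time after $e^{2\nu_0T}$ at which $B_1=0$ and $|B_2|\le l_T=\varepsilon'e^{\mu_2T}/2$.

At time $e^{2\nu_0T}$, the logarithm of $\|(B_1,B_2)\|$ is $\nu_0T+O_P(1)$. Thereafter this radius reaches $e^{\mu_2T}/T$ before $e^{\nu_1T}$ with probability tending to $(\nu_1-\nu_0)/(\nu_1-\mu_2)$. From the smaller radius, $B_1$ vanishes before the radius reaches $l_T$ with probability tending to one. The time needed to reach radius $e^{\nu_1T}$ is $O_P(e^{2\nu_1T})$. Hence

$$
\liminf_T\Pr\big(\tau^*\le Te^{2\nu_1T}\big)\ge\frac{\nu_1-\nu_0}{\nu_1-\mu_2}.
$$

Because $\nu_1<\mu_3$, all constraints of $G_T$ with $j\ge3$ hold up to time $Te^{2\nu_1T}$ with probability tending to one. Because $\nu_0>\lambda$, we have $y_T/\sqrt{\tau^*}\to0$ uniformly. So the conditional probability, given $\tau^*$, that $\Pi B(\tau^*)\in y_T+\mathcal C$ tends to $q$. Thus

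$$
\liminf_T\pi_T\ge q\,\frac{\nu_1-\nu_0}{\nu_1-\mu_2}.
$$

Letting $\nu_0\downarrow\lambda$ and $\nu_1\uparrow\mu_3$ proves b). □

*Remark 2:* Feedback is essential in a) and b). If the laws are deterministic, even if they depend on the horizon, then $v_0^\top X_0$ is normal with deterministic variance $Q_0$. The argument for (10) does not use $\lambda\ge\mu_2$, and it gives $\Pr(\mathcal E)\le\eta$ when $Q_0<\eta$. Otherwise the normal density gives $\Pr(\mathcal E)\le\varepsilon/\sqrt\eta$. The counterpart of $J_0$ without feedback is therefore always zero.

The design above uses prior knowledge of second and third derivatives, as does the optimal magnitude in [2]. For controllable pairs, this knowledge can be replaced by a negligible pilot stage, in the spirit of [8].

**Proposition 3:** Fix $\varepsilon>0$, the constants in A1), A2), and A4), and a compact set $\mathcal P$ of controllable pairs $(H,b)$ with $mI\preceq H\preceq\Lambda I$. There is one design, depending on the loss only through the measurements, such that

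$$
\liminf_{n\to\infty}\Pr(\|Z_n\|\le\varepsilon)\ge1-\varepsilon
$$

for every loss that satisfies A4) with these constants and whose pair lies in $\mathcal P$. The design is Bernoulli after the first $\lfloor\sqrt n\rfloor$ iterations.

*Proof:* For $k\le\sqrt n$, draw the components uniformly from $\{\pm1,\pm2\}$. Monomials of degree at most three are linearly independent on $\{\pm1,\pm2\}^p$. So for each multi-index $\gamma$ with $|\gamma|\in\{2,3\}$, there is a bounded function $\chi_\gamma$ such that

$$
E[\chi_\gamma(\Delta)\Delta^{\gamma'}]=\gamma!\,\mathbf 1\{\gamma'=\gamma\}\qquad\text{for all }|\gamma'|\le3 .
$$

Take $\theta^*=0$ in the analysis. Since $E\|\hat\theta_k\|^2=O(c_k^4)$, Taylor's formula gives, with a remainder measured in $L^1$,

$$
y_k^{(+)}=L(0)+c_k\Delta_k^\top H\hat\theta_k+\sum_{2\le|\gamma'|\le3}c_k^{|\gamma'|}\,\partial^{\gamma'}L(0)\frac{\Delta_k^{\gamma'}}{\gamma'!}+\zeta_k^{(+)}+o(c_k^3).
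$$

Consider the statistic

$$
\frac{\sum_{k\le\sqrt n}c_k^{|\gamma|}\chi_\gamma(\Delta_k)\,y_k^{(+)}}{\sum_{k\le\sqrt n}c_k^{2|\gamma|}} .
$$

Its denominator diverges, because $c_k^6=k^{-\alpha}$. The statistic equals $\partial^\gamma L(\theta^*)$, plus a martingale term of variance $O(1/\sum c_k^{2|\gamma|})$, plus a term tending to zero in $L^1$. It is therefore consistent. Form the resulting estimate of $(H,b)$, replace it by a nearest point of $\mathcal P$, and run the preceding design with this pair. The pilot ends before the search for large $n$.

The parameters can be chosen uniformly over $\mathcal P$. First fix $u_*$ and $T$ so that their terms in (14) total at most $\varepsilon/3$. On $\mathcal P$ we have $\mathcal K=\mathbb R^p$, and both $\Gamma^{-1}$ and $y_T$ are continuous in the pair. Hence $\pi_{T,N}$ is lower semicontinuous in the pair. It increases to one, so compactness provides an $N$ with $\pi_{T,N}>1-\varepsilon/3$ throughout $\mathcal P$. Finally, choose $\varrho$ so that its terms total at most $\varepsilon/3$.

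Every compact subset of the true target lies in the estimated target with probability tending to one. The steering inputs are uniformly bounded, and their error tends to zero in probability, uniformly for $\|S\|\le N+1$. The pilot magnitudes affect only the constant $C$. Thus (14) holds for the estimated design, and the assertion follows. □

## IV. NUMERICAL ILLUSTRATION

Every pair $(H,b)$ with $A\succ0$ arises from a loss satisfying A4). For sufficiently small $r>0$, take

$$
L(\theta)=\tfrac12\theta^\top H\theta+\frac{6r^3}a\sum_{i=1}^pb_i\Big(\frac{\theta_i}r-\sin\frac{\theta_i}r\Big).
$$

Table I applies Propositions 1 and 2 to such losses with $p=4$ and $a=\alpha=1$. The entries are evaluations of the proved formulas, not simulations.

**TABLE I. Best performance under feedback**

| $H$ | Direction of $b$ | Case of Proposition 2 | $J_0$ | Lower bound on $R/R_0$ |
|---|---|---|---|---|
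| $\operatorname{diag}(1,2,3,4)$ | $(1,1,1,1)$ | a) | $1$ | $0.09$ |
| $\operatorname{diag}(1,2,3,4)$ | $(0,1,0,0)$ | a) | $1$ | $0.09$ |
| $\operatorname{diag}(1,2,3,4)$ | $(0,0,1,0)$ | b) | in $[1/4,1/2]$ | $0.09$ |
| $\operatorname{diag}(1,2,3,4)$ | $(0,0,0,1)$ | c) | $0$ | $0.09$ |
| $I$ | any | c) | $0$ | $0.76$ |

The three middle rows have the same Hessian and the same controllability rank. They show that the position of the controllable mode in the spectrum matters as well as the rank.

For $H=I$ in general dimension, $\dim\mathcal K^\perp=p-1$ and all eigenvalues coincide. Hence $J_0=1$ for $p\le3$ and $J_0=0$ for $p\ge4$.

## V. CONCLUDING REMARKS

The two criteria of [2] lead to the same form of optimal fixed law, but they respond differently to feedback. For the MSE, a deterministic Bernoulli schedule is always within a universal factor of the best allowable design. For the probability criterion, feedback on the Bernoulli magnitude generically makes the normalized error arbitrarily small with probability arbitrarily close to one. The MSE required by Proposition 1 is then carried by rare runs.

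The results are asymptotic and assume a known horizon. The design of Proposition 2 may require a very large $n$; it establishes what is attainable and is not proposed as a practical tuning rule. We have not determined the best constant in Proposition 1a), or the exact value of $J_0$ in the intermediate case of Proposition 2.
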